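# Heterogeneous Federated Reinforcement Learning Costs as Much Communication as Sharing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Reinforcement Learning (FRL) aims to train one policy for many environments while communicating much less than the data that the agents hold. This is possible when the environments are identical. For heterogeneous dynamics, existing guarantees stop at a stationary point or at a bias that does not vanish. In this paper, we determine the communication needed to optimize the global objective itself. Consider $N$ agents, $S$ states, $A$ actions, an effective horizon $H$ of at least logarithmic size, and a normalized accuracy $\varepsilon$. We prove that the number of uploaded bits that is necessary and sufficient is, up to logarithmic factors,

$$S^2A\cdot\min\Big\{N,\ \frac{\min(H,S)\,\min(H,A)}{\varepsilon^2}\Big\}.$$

At heterogeneity level $\kappa$, the same formula holds with $1+\kappa(H-1)$ in place of $H$. The lower bound applies to every protocol, with unlimited rounds and computation, and it also bounds the information revealed about the environments. It is attained in one round by uploading either whole models or sampled transitions. Hence, in the worst case, no federated algorithm improves on data sharing by more than logarithmic factors. Even two agents that have a common optimal policy need $\Omega(S^2A)$ bits to guarantee noticeably more than half of its return.

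## I. Introduction

Federated Learning (FL) replaces the collection of data by an exchange of model updates [1]. This is meant to save communication and to keep local data private. Federated Reinforcement Learning (FRL) applies the idea to agents that act in separate environments and train a common policy. The potential saving is large: with $S$ states and $A$ actions, a policy or a Q-table has $SA$ entries, while a transition kernel has $S^2A$.

The saving is real when the agents have the same dynamics. Federated Q-learning then enjoys a linear speedup [2], [3], and $\tilde O(SA/(1-\gamma))$ bits per agent suffice at discount factor $\gamma$ [4]. When only the rewards differ, federated natural policy gradient reaches the global optimum in a number of rounds that is nearly independent of $S$ [5].

Much less is known when the dynamics differ. Xie and Song [6] asked when local training helps the global objective, which is the average return over all environments. They proposed FedKL and proved monotonic improvement for its tabular counterpart. QAvg [7] solves the environment with the averaged kernel, which is a different problem, and PAvg [7] converges up to a heterogeneity-dependent gap. Momentum methods tolerate arbitrary heterogeneity, but their guarantees concern stationary points [8]. The recent global analysis of federated softmax policy gradient again has an error floor [9]. These results leave open whether a better algorithm could reach the global optimum with the small communication of the homogeneous case.

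Known lower bounds do not settle this question. The bound of [4] concerns a family of Q-learning algorithms, and those of [10] concern one-round value estimation. Optimizing one policy for several models is NP-hard [11], but this does not limit communication, because computation may be spent locally.

In this paper, we answer the question negatively and find the communication complexity of the problem in all of its parameters. We prove three results.

- We give a lower bound for all protocols (Theorem 1). Up to an explicit number of agents, the average agent must upload $\tilde\Omega(S^2A)$ bits, which is the size of its entire model. Methods that exchange policies, gradients or Q-tables therefore need $\tilde\Omega(S)$ rounds.
- We show that the obstacle persists without any conflict of interest (Theorem 2). Two agents with a common optimal policy can obtain half of its return with $S\lceil\log A\rceil$ bits, and need $\Omega(S^2A)$ bits to do noticeably better.
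- We give a one-round algorithm that matches the lower bound up to logarithmic factors (Theorem 3). Its agents simply upload models or samples.

Our main construction forces a stationary policy to locate one noisy codeword among many decoys. Its analysis uses ideas from elsewhere: Gallager's codes [12], the distribution of planted constraints among players as matchings [13], the direct-sum method for information [14], distributed data processing inequalities [15], and the fact that bounded independence plus noise fools products [16], [17]. The algorithm builds on the reusable scenarios of [18], [19].

## II. Preliminaries

We write $a\wedge b=\min(a,b)$. Logarithms and mutual information $\mathrm I(\cdot\,;\cdot)$ are in base 2. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Federated Reinforcement Learning

There are $N$ agents with a common set of $S$ states, a common set of $A$ actions and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The Markov Decision Process (MDP) $\mathcal M_n$ of agent $n$ has an initial distribution $\mu_n$, a kernel $P_n$ and rewards $\mathcal R_n(s,a)\in[0,1]$. As in [6], [7], [9], a policy $\pi(a|s)$ is stationary and may be stochastic. The normalized local and global objectives are

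$$\eta_n(\pi)=(1-\gamma)\,\mathbb E_{\mu_n,\pi,P_n}\sum_{t\ge0}\gamma^t\mathcal R_n(s_t,a_t),\qquad \eta(\pi)=\sum_{n=1}^Nq_n\eta_n(\pi),$$

where $q$ is a known probability vector. Both lie in $[0,1]$. A policy $\pi$ is *$\varepsilon$-optimal* if $\eta(\pi)\ge\max_{\pi'}\eta(\pi')-\varepsilon$.

### B. Communication Protocols

Each agent knows its own MDP exactly and has unlimited computing power, private randomness and shared randomness. Agents upload bits, and everyone sees every upload. The next speaker and the stopping time are determined by the shared randomness and the earlier uploads. The *transcript* $Y$ consists of the shared randomness and all uploads. The server outputs a policy $\hat\pi$ that is a function of $Y$.

Broadcasts by the server are free in this model. Algorithms that learn from trajectories are included, since an agent can simulate its own MDP.

A protocol is *$\varepsilon$-accurate* if, on every instance, $\hat\pi$ is $\varepsilon$-optimal with probability at least $2/3$. Its *cost* is the worst-case total number of uploaded bits. Its *leakage* is the supremum of $\mathrm I(\mathcal M_1,\dots,\mathcal M_N;Y)$ over distributions of instances. The leakage is at most the cost.

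We use one standard property of protocols. The likelihood of a transcript factorizes as

$$\prod_{n=1}^N g_n(Y,\mathcal M_n),\tag{1}$$

where $g_n$ is the probability that the private randomness of agent $n$ is consistent with $Y$. In particular, groups of agents with independent inputs still have independent inputs given $Y$.

## III. Data Heterogeneity and Its Impact on Communication

We first measure heterogeneity and show that it acts through an effective horizon. We then state the lower bounds.

### A. Level of Heterogeneity

The level defined in [6] depends on the current policy. To define a class of instances, we need one that depends only on the environments.

**Definition 1** (Level of heterogeneity). An instance has level at most $\kappa\in(0,1]$ if $P_n=(1-\kappa)P_0+\kappa P_n'$ for all $n$, where $P_0$ is a publicly known nominal kernel and the kernels $P_n'$ are arbitrary. Its *heterogeneous horizon* is

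$$\Gamma=1+\kappa(H-1).$$

Any two such kernels are within total variation (TV) distance $\kappa$ at every state-action pair. The choice $\kappa=1$ imposes no restriction and gives $\Gamma=H$.

Regard a policy as a stochastic matrix $\mathbf \Pi_\pi$ from states to state-action pairs, and a kernel as a stochastic matrix in the other direction. Put $\gamma'=1-1/\Gamma$ and

$$\mathbf K_\pi=(1-\gamma+\gamma\kappa)\big(\mathbf I-\gamma(1-\kappa)\mathbf \Pi_\pi P_0\big)^{-1}\mathbf \Pi_\pi .$$

Row $s$ of $\mathbf K_\pi$ is the law of the last state-action pair of a nominal trajectory from $s$ that stops after each action with probability $1-\gamma+\gamma\kappa$.

**Lemma 1.** *For every agent and policy,*

$$\eta_n(\pi)=(1-\gamma')\sum_{h\ge0}\gamma'^{\,h}\mu_n(\mathbf K_\pi P_n')^h\mathbf K_\pi\mathcal R_n .$$

*If $P_0$ leaves every state unchanged, then $\mathbf K_\pi=\mathbf \Pi_\pi$.*

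See Appendix A for the proof.

### B. Communication Needed to Optimize the Global Objective

Define

$$\Psi=S^2A\cdot\min\Big\{N,\ \frac{(\Gamma\wedge S)(\Gamma\wedge A)}{\varepsilon^2}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that*

$$N\ge2,\quad A\ge2,\quad S\ge C_0\log A,\quad \Gamma\ge C_0\log S,\quad 0<\varepsilon\le1/C_0.\tag{2}$$

*Let the weights be equal, and let $P_0$ leave every state unchanged. Then every protocol that is $\varepsilon$-accurate on instances of level at most $\kappa$ has leakage, and hence cost, at least*

$$c\,\Psi/\log^2(SA).$$

*This holds even if all agents have the same known reward function and initial state.*

Section V describes the hard instances, and Appendix B contains the proof. Dividing the bound by the upload per round gives the following consequence.

**Corollary 1.** *In the setting of Theorem 1, let $N\le(\Gamma\wedge S)(\Gamma\wedge A)/\varepsilon^2$. If each agent uploads at most $b$ bits per round, an $\varepsilon$-accurate protocol needs at least $cS^2A/(b\log^2(SA))$ rounds.*

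**Remark 1.** A policy, a policy gradient or a Q-table with logarithmic precision has $b=\tilde O(SA)$. Any method that exchanges such objects needs $\tilde\Omega(S)$ rounds, whatever penalty, momentum or control variate it uses. With fewer rounds, it has constant suboptimality on some instance. This already happens at level $\kappa=C_0\log S/H$, which tends to zero as the horizon grows.

**Remark 2.** The theorem also limits privacy. In the range of Corollary 1, the transcript reveals $\tilde\Omega(S^2A)$ bits of information per agent. Up to logarithmic factors, this is the amount revealed by publishing every model to the required precision.

### C. Agents with a Common Optimal Policy

One might expect the cost to come from finding a compromise between agents with different optimal policies. The next theorem shows that it arises even when no compromise is needed.

**Theorem 2.** *Let $N=2$, $\kappa=1$, $A\ge2$ and $S\ge C_0\log A$. Suppose that, whenever some deterministic policy has $\eta_1=\eta_2=1$, a protocol achieves*

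$$\min\{\eta_1(\hat\pi),\eta_2(\hat\pi)\}>2^{12}\log S/H$$

*with probability at least $2/3$. Then its leakage is at least $cS^2A$. This holds with a common known reward function and initial state.*

Appendix C contains the proof.

**Remark 3.** On these instances, agent 1 can upload one of its own optimal policies in $S\lceil\log A\rceil$ bits. With equal weights, this gives $\eta\ge1/2$. By Theorem 2, guaranteeing $\eta>1/2+2^{11}\log S/H$ takes $\Omega(S^2A)$ bits. For long horizons and smaller budgets, the best guarantee is essentially obtained by ignoring the second agent.

## IV. A Matching Algorithm

The algorithm uses one round and no local training. It applies to any weights, nominal kernel, rewards and initial distributions.

### A. Records

Let $\bar H=\lceil\Gamma\ln(16/\varepsilon)\rceil$. A *record* consists of an initial distribution $\mu$, kernels $P^{(1)},\dots,P^{(\bar H-1)}$ and a reward table $\mathcal R$. Its value is

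$$v(\pi)=(1-\gamma')\sum_{h<\bar H}\gamma'^{\,h}\,\mu\,\mathbf K_\pi P^{(1)}\cdots\mathbf K_\pi P^{(h)}\,\mathbf K_\pi\mathcal R\ \in[0,1].\tag{3}$$

Agent $n$ can produce two kinds of records.

- A *rounded record* rounds $\mu_n$, $P_n'$ and $\mathcal R_n$ to multiples of $1/\lceil48S\bar H/\varepsilon\rceil$, keeping probability vectors normalized. It uses the rounded kernel at every step, and takes $O(S^2A\log(SH/\varepsilon))$ bits.
- A *sampled record* consists of independent draws: an initial state from $\mu_n$, a successor from $P_n'(\cdot|s,a)$ for each $(s,a,h)$, and a Bernoulli reward of mean $\mathcal R_n(s,a)$ for each $(s,a)$. Its distributions are the point masses at these draws. It takes $O(SA\bar H\log S)$ bits.

### B. Aggregation

Set

$$Q=\lceil16AH\bar H/\varepsilon\rceil,\qquad Z=(SA)^{S\bar H}\wedge(Q+1)^{SA},\qquad n_0=\lceil128\,\varepsilon^{-2}\ln(6Z)\rceil .$$

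**Algorithm 1** (One-round upload).

1. If $N\le(\Gamma\wedge S)(\Gamma\wedge A)/\varepsilon^2$, every agent uploads its rounded record. Let $\hat\eta$ be the $q$-weighted average of their values.
2. Otherwise, draw $n_0$ agents independently from $q$. For each draw, that agent uploads a fresh record of the shorter kind. Let $\hat\eta$ be the average of their values.
3. The server outputs a maximizer of $\hat\eta$.

**Theorem 3.** *For $S,A\ge2$ and $0<\varepsilon<1$, Algorithm 1 is $\varepsilon$-accurate on instances of level at most $\kappa$. Its cost is at most $C\,\Psi\log^4(SAH/\varepsilon)$.*

Appendix D contains the proof. Theorems 1 and 3 combine as follows.

**Corollary 2.** *Under (2), the least cost of an $\varepsilon$-accurate protocol, in the worst case over $q$ and $P_0$, is $\Psi$ up to a factor polylogarithmic in $SAH/\varepsilon$.*

**Remark 4.** The second term of $\Psi$ is a product of two quantities. Comparing all policies takes about $S(\Gamma\wedge A)/\varepsilon^2$ records, and each record takes about $SA(\Gamma\wedge S)$ bits. Theorem 1 shows that neither interaction nor compression reduces this product.

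**Remark 5.** Some lower bound on the horizon is needed in (2). If $\kappa=1$ and $H,A,\varepsilon$ are constants, only a constant number of entries of a sampled record are reachable. Uploading just those entries costs $\tilde O(S)$ bits in total.

## V. The Hard Environments

This section constructs the instances behind Theorem 1. Lemma 1 will reduce every level to $\kappa=1$, so we take $\Gamma=H$. By (2), we may assume that $S$ exceeds any given absolute constant.

### A. Parameters and Code

Fix $\xi=10^{-5}$ and $D=400/\xi^2$. We use Gallager's theorem that his regular codes with three parity checks per digit have linear minimum distance. In the following form, vertices are checks and edges are digits.

**Lemma 2** ([12, Ch. 2]). *There is $\delta=\delta(D)>0$ such that, for all sufficiently large $V$, there is a 3-partite, 3-uniform, $D$-regular hypergraph with $V$ vertices in each part in which every nonempty set of at most $\delta DV$ edges covers some vertex an odd number of times.*

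Consequently, if the vertices receive independent uniform signs $x_v$, any collection of at most $\delta DV$ of the products $\prod_{v\in e}x_v$ is independent and uniform.

The construction has three free parameters. They are a power of two $T=2^\ell$, an integer $B$ and a real number $\theta$, with

$$2\le T\le\frac{\xi^2(H\wedge S)}{80\log S},\qquad 1\le B\le\frac A2\wedge(H-1),\qquad 16000\,\varepsilon\le\theta\le\frac1{10}.\tag{4}$$

Let $G=\lfloor S/12\rfloor$, and let $M$ be the largest power of two not exceeding $S/(4\log S)$. Then $T$ divides $M$, and $T/M\le\xi^2/10$.

Apply Lemma 2 with $V=GB$, and split each part into $G$ *registers* of $B$ vertices. An edge shares a register with at most $3DB$ edges, counting itself. Since $M\le G/6$, any set of at least $DGB/2$ edges contains $M$ edges no two of which share a register. Removing such sets greedily gives $K$ disjoint *classes* of $M$ edges, with

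$$m:=MK\ge DGB/2,\qquad K\le DB\log S .$$

Write $e(i,k)$ for edge $i\in[M]$ of class $k\in[K]$. For a real vector $y$ indexed by vertices, put $\chi_{i,k}(y)=\prod_{v\in e(i,k)}y_v$.

### B. States and Dynamics

All agents start at the root of a binary *selection tree* of depth $h_0=\lfloor\log(S/8)\rfloor$. Whenever a binary choice is needed, the first action is read as 0 and all others as 1. An *index* is a pair consisting of a leaf and an action. There are $J=2^{h_0}A\ge SA/16$ indices. A policy induces a distribution $\lambda(\pi)$ on them.

The other states are $M\ell$ *address states* $(i,l)$, $\ell$ *delay states*, one state for each register, and three absorbing sinks labeled $+1$, $0$ and $-1$. This uses at most $S$ states. At each register, $2B$ actions are labeled $(b,\pm1)$ with $b\in[B]$. The reward is $1$ at sink $+1$, it is $0$ at sink $-1$, and it is $1/2$ elsewhere.

Let $R=\lceil512\ln(2JTm)/(\xi\theta)^2\rceil$. A *player* is a triple $p=(t,k,r)\in\mathbb Z_T\times[K]\times[R]$. It holds private signs $X_{j,i,p}$ for $j\in[J]$ and $i\in[M]$. It controls 16 agents, one for each $\sigma=(\sigma_0,\dots,\sigma_3)\in\{\pm1\}^4$.

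Put $L=h_0+1+\ell$, and define $\varrho$ by $\gamma^L\varrho=T/(T+1)$. By (4), $\gamma^L\ge1-L/H\ge T/(T+1)$, so $\varrho\le1$. Agent $(p,\sigma)$ moves as follows.

1. After index $j$ is chosen, it moves to sink $0$ with probability $1-\varrho$. Otherwise it draws $i\in[M]$ uniformly. It moves to $(i,1)$ if $X_{j,i,p}=\sigma_0$, and to delay state 1 if not.
2. At $(i,l)$, it moves to $(i,l+1)$ if the chosen bit equals the $l$-th binary digit of $t$, and to delay state $l+1$ if not. Delay state $l$ always leads to delay state $l+1$. Here delay state $\ell+1$ means the root, and $(i,\ell+1)$ means the register of the first vertex of $e(i,k)$.
3. A register meets at most one edge of class $k$. Suppose that its $b$-th vertex is the $l$-th vertex of that edge. Action $(b,\sigma_l)$ leads to the register of the next vertex of the edge or, if $l=3$, to sink $\sigma_0\sigma_1\sigma_2\sigma_3$. Action $(b,-\sigma_l)$ leads to sink $0$. All other actions leave the state unchanged.

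All unspecified transitions lead to sink $0$. If $N\ge16TKR$, we take $\lfloor N/(16TKR)\rfloor$ copies of every agent, all controlled by the same player. These make up at least half of the agents. The remaining agents move directly to sink $0$.

### C. Distribution of the Data

Under the *reference law* $\mathbb Q$, draw independent uniform signs $z_{j,i,t,k}$. Given $z$, the signs $X_{j,i,(t,k,r)}$ are independent with means $\theta z_{j,i,t,k}$. The array $z$ is partitioned into $JT$ *words* of length $m$:

$$z^{j,\tau}=\big(z_{j,i,\,(i+\tau)\bmod T,\,k}\big)_{i,k},\qquad j\in[J],\ \tau\in\mathbb Z_T .$$

The *planted law* $\mathbb P_{j,\tau}$ is the same, except that $z^{j,\tau}$ is the noisy codeword

$$\zeta_{i,k}=\chi_{i,k}(x)\,\nu_{i,k}.\tag{5}$$

Here $x$ is a uniform sign vector and the $\nu_{i,k}$ are independent signs of mean $1/2$.

Appendix B proves three facts. First, a near-optimal policy points to the planted index. Second, recognizing a planted word requires $\Omega(m)$ bits of information about it. Third, each bit revealed about $X$ carries only $O(\theta^2)$ bits about $z$. Together they give a lower bound of order

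$$J\cdot T\cdot m\cdot\theta^{-2}\ \asymp\ S^2A\cdot TB/\theta^2 .$$

The horizon enters twice. An agent needs about $T$ attempts to match its address, and it then waits about $B$ steps at each register. These times add, while the factors $T$ and $B$ in the bound multiply.

## VI. Conclusion

We determined the communication complexity of heterogeneous tabular FRL up to logarithmic factors. Once the heterogeneous horizon exceeds a constant multiple of $\log S$, uploading models or samples in one round is essentially optimal. Algorithms with less communication must accept a bias or rely on additional structure.

The results are worst-case statements about a shared stationary policy. They do not cover personalized or history-dependent policies, and the maximization in Algorithm 1 is not claimed to be computationally efficient. The exact logarithmic factors and the range $\Gamma<C_0\log S$ remain open.

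## Appendix A: Proof of Lemma 1

We have $\gamma'=\gamma\kappa/(1-\gamma+\gamma\kappa)$. The definition of $\mathbf K_\pi$ therefore gives

$$\mathbf I-\gamma\mathbf \Pi_\pi P_n=\big(\mathbf I-\gamma(1-\kappa)\mathbf \Pi_\pi P_0\big)\big(\mathbf I-\gamma'\mathbf K_\pi P_n'\big).$$

Substituting into $\eta_n(\pi)=(1-\gamma)\mu_n(\mathbf I-\gamma\mathbf \Pi_\pi P_n)^{-1}\mathbf \Pi_\pi\mathcal R_n$ yields

$$\eta_n(\pi)=(1-\gamma')\mu_n(\mathbf I-\gamma'\mathbf K_\pi P_n')^{-1}\mathbf K_\pi\mathcal R_n ,$$

which is the stated series. If $P_0$ leaves states unchanged, then $\mathbf \Pi_\pi P_0=\mathbf I$, and so $\mathbf K_\pi=\mathbf \Pi_\pi$. ∎

## Appendix B: Proof of Theorem 1

We work with the instances of Section V and write $\operatorname{avg}$ for a uniform average.

### 1) The return of a policy

Fix $\pi$. Let $w_{i,t}$ be the probability that bits chosen independently by $\pi$ at $(i,1),\dots,(i,\ell)$ spell $t$. Then $\sum_tw_{i,t}=1$. For the $b$-th vertex $v$ of register $g$, put

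$$\rho_{v,\pm}=\frac{\gamma\,\pi((b,\pm1)|g)}{1-\gamma+\gamma\,\pi((b,1)|g)+\gamma\,\pi((b,-1)|g)},\qquad y_v=\rho_{v,+}-\rho_{v,-}\in[-1,1].$$

Thus $\rho_{v,\pm}$ is the discounted probability that an agent waiting at $v$ leaves by action $(b,\pm1)$. Let $u_{j,i,t}=(T/M)\lambda_jw_{i,t}$. These weights satisfy

$$\operatorname*{avg}_t\sum_{j,i}u_{j,i,t}=1,\qquad \operatorname*{avg}_t\sum_{j,i}u_{j,i,t}^2\le T/M.\tag{6}$$

For a player $p=(t,k,r)$, define

$$W_{p,\pm}=\sum_{j,i}u_{j,i,t}\frac{1\pm X_{j,i,p}}2,\qquad U_{p,\pm}=\sum_{j,i}u_{j,i,t}\,\chi_{i,k}(y)\frac{1\pm X_{j,i,p}}2 .$$

With $\phi(U,W)=U/(1+W)$, set

$$F_p=\phi(U_{p,+},W_{p,+})-\phi(U_{p,-},W_{p,-}),\qquad \Phi(\pi)=\operatorname*{avg}_pF_p .$$

**Lemma 3.** *The average return of the 16 agents of player $p$ is $1/2+F_p/32$.*

*Proof.* An agent's return is $(1+\mathcal V)/2$, where $\mathcal V$ is the expected label of the sink it reaches, discounted by the arrival time. An attempt from the root that avoids sink $0$ takes exactly $L$ steps. It ends either at the root or at the first register of some edge $e(i,k)$. The latter has conditional probability

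$$a_i=T^{-1}\sum_ju_{j,i,t}\mathbf 1\{X_{j,i,p}=\sigma_0\}.$$

From that register, the expected discounted label is $\mathcal V_i=\sigma_0\prod_{l=1}^3\sigma_l\rho_{v_l,\sigma_l}$, where $v_1,v_2,v_3$ are the vertices of the edge. Hence

$$\mathcal V=\frac T{T+1}\Big[\sum_ia_i\mathcal V_i+\Big(1-\sum_ia_i\Big)\mathcal V\Big],\qquad\text{so}\qquad \mathcal V=\frac{T\sum_ia_i\mathcal V_i}{1+T\sum_ia_i}.$$

The denominator is $1+W_{p,\sigma_0}$. The average of $\mathcal V_i$ over $\sigma_1,\sigma_2,\sigma_3$ is $\sigma_0\chi_{i,k}(y)/8$. Averaging also over $\sigma_0$ shows that the mean of $\mathcal V$ is $F_p/16$. ∎

**Lemma 4.** *For a fixed policy, $\bar F_p:=\mathbb E[F_p\mid z]$ satisfies*

$$\Big|\frac{\bar F_p}\theta-\alpha\sum_{j,i}u_{j,i,t}\chi_{i,k}(y)z_{j,i,t,k}-\beta\sum_{j,i}u_{j,i,t}z_{j,i,t,k}\Big|\le2\sum_{j,i}u_{j,i,t}^2$$

*for some $\alpha,\beta$, depending on $p,\pi,z$, with $(1+\sum_{j,i}u_{j,i,t})^{-1}\le\alpha\le1$ and $|\beta|\le1$.*

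*Proof.* Write $o=(j,i)$ and drop the fixed subscripts. Regard $F$ as a function of $X\in[-1,1]^{JM}$. On the domain $|U|\le W$, we have $\phi_U=1/(1+W)$, $\phi_{UU}=0$ and $|\phi_W|,|\phi_{UW}|,|\phi_{WW}|\le1$. Therefore

$$\partial_oF=u_o\big(\chi_o\,\alpha(X)+\beta(X)\big),\qquad|\partial_o^2F|\le2u_o^2 ,$$

where $\alpha(X)$ and $\beta(X)$ are the averages of $\phi_U$ and $\phi_W$ over the two points $(U_\pm,W_\pm)$. They obey the stated bounds.

Let $\Delta_oF$ be half the difference between the values of $F$ at $X_o=1$ and $X_o=-1$. It is the average of $\partial_oF$ along this segment, so $|\Delta_oF-\partial_oF(X)|\le2u_o^2$ at every sign vector $X$.

Let $\mathbb E_\vartheta$ denote expectation over independent signs with means $\vartheta z_o$. Since $F$ is odd, $\mathbb E_0F=0$. Since the expectation is multilinear in the means,

$$\frac{d}{d\vartheta}\mathbb E_\vartheta F=\sum_oz_o\,\mathbb E_\vartheta\Delta_oF.$$

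Integrate over $[0,\theta]$. Take $\alpha$ and $\beta$ to be the averages of $\mathbb E_\vartheta\alpha(X)$ and $\mathbb E_\vartheta\beta(X)$ over this interval. ∎

### 2) Near-optimal policies reveal the planted index

**Lemma 5.** *Under $\mathbb P_{j^*,\tau}$, with probability at least $0.97$, every $\varepsilon$-optimal policy has $\lambda_{j^*}\ge0.01$.*

*Proof. Step 1: a good policy exists.* Let $\pi^*$ choose index $j^*$ and spell the address $(i+\tau)\bmod T$ for each $i$. At each register, let it be uniform over the $B$ actions $(b,x_v)$, where $v$ is the $b$-th vertex of the register. Then $y=y_0x$, where $y_0=\gamma/(\gamma+B(1-\gamma))\ge1/2$ by (4). Also, $\sum_{j,i}u_{j,i,t}=1$ for every $t$.

Let $\bar\nu_{t,k}$ and $\bar\zeta_{t,k}$ be the averages of $\nu_{i,k}$ and $\zeta_{i,k}$ over the $M/T$ values of $i$ with address $t$. The two linear sums in Lemma 4 equal $y_0^3\bar\nu_{t,k}$ and $\bar\zeta_{t,k}$, and $\alpha\ge1/2$. Hence

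$$\bar F_p/\theta\ge1/32-|\bar\nu_{t,k}-1/2|-|\bar\zeta_{t,k}|-2T/M .$$

By pairwise independence, each absolute value has mean at most $\sqrt{T/M}\le\xi$. Given $x$ and $z$, the $F_p$ are independent and bounded by 2. Thus $\mathbb E|\Phi(\pi^*)-\operatorname{avg}_p\bar F_p|\le2/\sqrt R\le\xi\theta$. The total error has mean at most $4\xi\theta$. By Markov's inequality, with probability at least $0.99$,

$$\Phi(\pi^*)\ge\theta(1/32-400\xi)\ge0.027\,\theta.\tag{7}$$

*Step 2: the other indices do not help.* Fix $j\ne j^*$, a map $\psi:[M]\to\mathbb Z_T$, a sign vector $y$ and signs $s_{t,k}$. The quantity

$$\frac1m\sum_{i,k}s_{\psi(i),k}\,\chi_{i,k}(y)\,z_{j,i,\psi(i),k}$$

is an average of $m$ independent uniform signs. It exceeds $\xi$ with probability at most $e^{-\xi^2m/2}$. The natural logarithm of the number of choices is at most

$$\ln J+M\ln T+3GB+TK\le20GB+mT/M\le\xi^2m/5 .$$

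So, with probability at least $0.99$, all these quantities are at most $\xi$.

The expression $m^{-1}\sum_{i,t,k}w_{i,t}s_{t,k}\chi_{i,k}(y)z_{j,i,t,k}$ is affine in each distribution $w_{i,\cdot}$ and in each $y_v$. It is therefore at most $\xi$ for all $w$ and all $y\in[-1,1]^{3GB}$. For $j=j^*$, it is at most 1. Averaging over $j\sim\lambda$ and maximizing over the signs $s_{t,k}$ gives

$$\operatorname*{avg}_{t,k}\Big|\sum_{j,i}u_{j,i,t}\chi_{i,k}(y)z_{j,i,t,k}\Big|\le\lambda_{j^*}+\xi .$$

This includes the case $y\equiv1$. Lemma 4 and (6) now give, for all policies,

$$\operatorname*{avg}_p\bar F_p\le\theta(2\lambda_{j^*}+3\xi).\tag{8}$$

*Step 3: the noise does not help.* Let $\Xi=\sup_\pi\operatorname{avg}_p(F_p-\bar F_p)$. It is nonnegative, since the uniform policy has $y=0$. By continuity, the supremum may be taken over a countable set.

We use Maurer's contraction inequality [20]. If $\phi$ is $L_0$-Lipschitz in the Euclidean norm and $\omega_p,\omega_p'$ are independent uniform signs, then

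$$\mathbb E\sup_\pi\sum_p\omega_p\phi(U_p(\pi),W_p(\pi))\le\sqrt2L_0\,\mathbb E\sup_\pi\sum_p\big(\omega_pU_p(\pi)+\omega_p'W_p(\pi)\big).$$

Here $L_0\le\sqrt2$ on the convex domain $|U|\le W$. The players are independent given $z$, so symmetrization followed by contraction gives

$$\mathbb E\,\Xi\le4\sum_{\pm}\Big(\mathbb E\sup_\pi\operatorname*{avg}_p\omega_pU_{p,\pm}+\mathbb E\sup_\pi\operatorname*{avg}_p\omega_pW_{p,\pm}\Big).$$

By (6), each of the four suprema is at most

$$\max_{j,i,t,k}\Big|\operatorname*{avg}_r\ \omega_{(t,k,r)}\frac{1\pm X_{j,i,(t,k,r)}}2\Big| .$$

By the sub-Gaussian maximal inequality, this has mean at most $\sqrt{2\ln(2JTm)/R}\le\xi\theta/16$. Hence $\mathbb E\,\Xi\le\xi\theta$, and $\Xi\le100\xi\theta$ with probability at least $0.99$. Together with (8), this gives

$$\Phi(\pi)\le\theta(2\lambda_{j^*}+0.002)\quad\text{for all }\pi.\tag{9}$$

By Lemma 3, $\eta-1/2$ equals $\Phi$ times a constant that is at least $1/64$. By (7) and (4), an $\varepsilon$-optimal policy therefore has $\Phi\ge0.027\theta-64\varepsilon\ge0.023\theta$. Now (9) gives $\lambda_{j^*}\ge0.01$. ∎

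### 3) Recognizing a planted word

For a density $f$ with respect to a uniform measure, let $\operatorname{Ent}f=\mathbb E[f\log f]$. Expectations with no argument shown are uniform. Put $d=\lfloor\delta m/4\rfloor$. For large $S$ we have $M\le d$. The first half of the next proof adapts the decomposition of Forbes and Kelley [17].

**Lemma 6.** *Let $f=\prod_{k=1}^Kf_k$, where $f_k$ is a density on the $M$ coordinates of class $k$. For the noisy codeword $\zeta$ of (5),*

$$\mathbb Ef(\zeta)\ge1-\frac{4(\operatorname{Ent}f+2K)}d-2^{2K-d/2}.$$

*Proof.* We first show that every product $g=\prod_kg_k$ over the classes with $|g_k|\le1$ satisfies

$$|\mathbb Eg(\zeta)-\mathbb Eg|\le K2^{-d}.\tag{10}$$

Expand $g$ in Fourier characters. Assign each character of degree at least $d$ to the first class $k$ at which its cumulative degree reaches $d$. This gives

$$g=g_{\rm low}+\sum_k\tilde g_k\prod_{k'>k}g_{k'} .$$

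Here $g_{\rm low}$ has degree less than $d$. The function $\tilde g_k$ consists of some of the Fourier terms of $\prod_{k'\le k}g_{k'}$, all with degree in $[d,d+M)$. In particular, $\|\tilde g_k\|_2\le1$.

The vector $\chi(x)$ is $4d$-wise independent, so $\mathbb Eg_{\rm low}(\zeta)=\mathbb Eg$. Given $x$, the two factors in the $k$-th summand depend on disjoint sets of noise variables. The mean of that summand is thus at most $\mathbb E_x|\mathbb E_\nu\tilde g_k(\zeta)|$ in absolute value. Averaging over $\nu$ multiplies a character of degree $l$ by $2^{-l}$. Since $2(d+M)\le4d$, the characters of $\tilde g_k$ are orthonormal under the law of $\chi(x)$. Hence $\mathbb E_x(\mathbb E_\nu\tilde g_k(\zeta))^2\le4^{-d}$, which proves (10).

Now define the levels $a_k=\max(0,\lceil\log f_k\rceil)$. Since $-t\log t\le1$ on $[0,1]$, the mean of $a_k$ under the density $f$ is at most $\operatorname{Ent}f_k+2$. By Markov's inequality, the set where $\sum_ka_k\le d/4$ has $f$-mass at least $1-4(\operatorname{Ent}f+2K)/d$.

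Split this set according to the vector of levels. There are at most $2^{d/4+K}$ pieces. The restriction of $f$ to each piece is at most $2^{d/4}$ times, and proportional to, a product of $[0,1]$-valued functions. Apply (10) to each piece and discard the nonnegative remainder of $f$. The total error is at most $2^{d/2+K}K2^{-d}\le2^{2K-d/2}$. ∎

### 4) Information about the words

The next lemma is a distributed data processing inequality of the type proved in [15]. We give a direct proof.

**Lemma 7.** *Under $\mathbb Q$, every protocol satisfies $\mathrm I(z;Y)\le5\theta^2\,\mathrm I(X;Y)$.*

*Proof.* Fix $z$ and a coordinate $o=(j,i,t,k)$, and let $z'$ be $z$ with this coordinate flipped. The flip changes the laws of $R$ signs $X_{o,1},\dots,X_{o,R}$, which belong to different players. The likelihood ratio for one of them is

$$\frac{1-\theta z_oX_{o,r}}{1+\theta z_oX_{o,r}}=1-\frac{2\theta z_o}{1-\theta^2}(X_{o,r}-\theta z_o).$$

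Let $\mathbb Q_z$ be the law of $Y$ given $z$. The players are independent given $z$, so (1) implies

$$\frac{d\mathbb Q_{z'}}{d\mathbb Q_z}=\prod_{r=1}^R(1+b_r),\qquad b_r=-\frac{2\theta z_o}{1-\theta^2}\big(\mathbb E[X_{o,r}\mid Y,z]-\theta z_o\big).$$

We have $\mathbb E[b_r\mid z]=0$ and $b_r\ge-1/2$. On this range, $-\ln(1+b)\le-b+b^2$. Applying Pinsker's inequality to $b_r^2$ and averaging over $z$ gives

$$\mathbb E_zD_{KL}(\mathbb Q_z\|\mathbb Q_{z'})\le\frac{8\theta^2}{(1-\theta^2)^2}\sum_r\mathrm I(X_{o,r};Y\mid z).$$

By convexity of the divergence in its second argument, $\mathrm I(z_o;Y\mid z_{-o})$ is at most half of the left side. The coordinates of $z$ are independent, and those of $X$ are independent given $z$. Therefore

$$\mathrm I(z;Y)\le\sum_o\mathrm I(z_o;Y\mid z_{-o})\le5\theta^2\sum_{o,r}\mathrm I(X_{o,r};Y\mid z)\le5\theta^2\,\mathrm I(X;Y\mid z).$$

Finally, $\mathrm I(X;Y\mid z)\le\mathrm I(X;Y)$, because $z\to X\to Y$ is a Markov chain. ∎

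### 5) Completion of the proof

When $P_0$ leaves states unchanged, Lemma 1 turns any instance with horizon $\Gamma$ into one with horizon $H$ and level at most $\kappa$, without changing any return. It thus suffices to treat $\kappa=1$.

Fix $T,B,\theta$ satisfying (4) and $16TKR\le N$, and consider an $\varepsilon$-accurate protocol. By Lemma 5, the event $\{\lambda_j(\hat\pi)\ge0.01\}$ has probability at least $0.63$ under $\mathbb P_{j,\tau}$. Under $\mathbb Q$, the probabilities of these $J$ events sum to at most 100. Let $D_{j,\tau}$ be the TV distance between the laws of $Y$ under $\mathbb P_{j,\tau}$ and $\mathbb Q$. Then

$$\operatorname*{avg}_{j,\tau}D_{j,\tau}\ge0.63-100/J\ge0.6 .\tag{11}$$

Let $f_Y$ be the posterior density of $z^{j,\tau}$ under $\mathbb Q$. Different classes have independent data and disjoint sets of players. By (1), $f_Y$ is a product over the classes. By Bayes' rule, the likelihood ratio of $Y$ between the two laws is $\mathbb E_\zeta f_Y(\zeta)$. Lemma 6 gives

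$$D_{j,\tau}=\mathbb E_{\mathbb Q}\big(1-\mathbb E_\zeta f_Y(\zeta)\big)_+\le\frac{4\,\mathrm I(z^{j,\tau};Y)}d+\frac{8K}d+2^{2K-d/2},$$

where information is measured under $\mathbb Q$. Since $K/d=O(1/M)$, the last two terms sum to at most $0.1$ for large $S$. By (11), the average of $\mathrm I(z^{j,\tau};Y)$ is at least $d/8$. The words are independent, so $\mathrm I(z;Y)\ge JTd/8$. By Lemma 7, the leakage is at least

$$\mathrm I(X;Y)\ge\frac{JTd}{40\theta^2}\ge c\,S^2A\,\Upsilon,\qquad\Upsilon:=\frac{TB}{\theta^2}.\tag{12}$$

It remains to choose the parameters. Put $\Lambda=\log(SA)$. There is an absolute constant $C_1$ with $16TKR\le C_1\Lambda^2\Upsilon$. Under (4), $\Upsilon$ ranges from 200 to

$$\Upsilon_{\max}\ge\frac{c\,(H\wedge S)(H\wedge A)}{\varepsilon^2\log S},$$

with no multiplicative gap larger than 2.

If $N\ge200C_1\Lambda^2$, choose the largest attainable $\Upsilon\le N/(C_1\Lambda^2)$. It is at least half of $\min\{N/(C_1\Lambda^2),\Upsilon_{\max}\}$, and (12) gives the bound $c\Psi/\Lambda^2$.

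If $N<200C_1\Lambda^2$, it suffices to prove a bound of $cS^2A$. Give $\lfloor N/2\rfloor$ agents the first environment of a two-agent instance, and give the others the second. Each group has weight at least $1/3$. If some policy has return 1 in both environments, an $\varepsilon$-optimal policy has return at least $1-3\varepsilon>2^{12}\log S/H$ in both. Theorem 2 then gives the bound. ∎

## Appendix C: Proof of Theorem 2

*Construction.* Apply Lemma 2 with $V=\lfloor S/(2000D)\rfloor$, and now let $m=DV$ be the number of edges. Let $\mathbb G=\mathbb F_2^2$. For $x\in\mathbb G^{3V}$, write $x(e)=\sum_{v\in e}x_v$. We keep the selection tree with its $J$ indices. For each $j\in[J]$, agent 1 holds $\alpha_j\in\mathbb G^m$ and agent 2 holds $\beta_j\in\mathbb G^m$.

There is one absorbing sink with reward 0. All other states have reward 1. There is an *item state* $(e,g)$ for each edge and $(v,g)$ for each vertex, where $g\in\mathbb G$. At an item, the first action sends agent 1 to the root and agent 2 to the sink. We say that it gives the item to agent 1. Every other action does the reverse.

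A *chooser* is a binary tree of three states in which the policy selects one of four items. Each vertex $v$ has a chooser among the items $(v,g)$. Each pair of an edge $e=(v_1,v_2,v_3)$ and a tuple $(g_0,\dots,g_3)\in\mathbb G^4$ has a chooser among $(e,g_0),(v_1,g_1),(v_2,g_2),(v_3,g_3)$. In total, at most $S/4+800m\le S$ states are used.

After index $j$ is chosen, an agent draws a uniform edge $e$ and moves as follows.

- Agent 1 moves to item $(e,\alpha_{j,e})$ or to the chooser of one of the three vertices of $e$, each with probability $1/4$.
- Agent 2 moves to the chooser of $e$ and a uniform one of the 64 tuples with sum $\beta_{j,e}$.

Under $\mathbb Q$, all entries of $\alpha$ and $\beta$ are independent and uniform. Under $\mathbb P_j$, we instead set $\beta_{j,e}=\alpha_{j,e}+x(e)+\nu_e$ for this one index. Here $x$ is uniform and the $\nu_e$ are independent and uniform on $\mathbb G\setminus\{0\}$.

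*A common optimal policy.* Under $\mathbb P_{j^*}$, choose index $j^*$. Give agent 1 exactly the items $(e,\alpha_{j^*,e})$ and $(v,x_v)$, and select $(v,x_v)$ at the chooser of $v$. A tuple reached by agent 2 has sum $\beta_{j^*,e}\ne\alpha_{j^*,e}+x(e)$. One of its items is therefore given to agent 2, and we select that item. Neither agent ever reaches the sink, so $\eta_1=\eta_2=1$.

*Other indices fail.* Call $e$ *violated* by $(j,x')$ if $\alpha_{j,e}+x'(e)=\beta_{j,e}$. For fixed $j\ne j^*$ and $x'$, edges are violated independently with probability $1/4$. By Hoeffding's inequality, every such pair violates at least $m/8$ edges, except with probability $J4^{3V}e^{-m/32}\le0.01$. Assume that this event holds.

No state is visited twice in one trip from the root. To compute the probability that a trip ends in the sink, we may therefore draw all actions at choosers and items in advance. The vertex choosers then define some $x'$. Suppose that index $j$ and a violated edge $e$ are drawn, and consider the four items $(e,\alpha_{j,e})$ and $(v,x'_v)$ for $v\in e$. If one of them is given to agent 2, then agent 1 fails with probability at least $1/4$. Otherwise agent 2 fails with probability at least $1/64$.

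Hence, if $\lambda_{j^*}\le1/2$, the two failure probabilities per trip sum to at least $\frac12\cdot\frac18\cdot\frac1{64}=2^{-10}$. A trip lasts at most $h_0+4\le2\log S$ steps. One agent thus reaches the sink within $2^{12}\log S$ steps in expectation, and its return is at most $2^{12}\log S/H$.

It follows that the protocol outputs $\lambda_j>1/2$ with probability at least $0.65$ under $\mathbb P_j$. These events are disjoint for different $j$. As in (11), the TV distances $D_j$ between the laws of $Y$ under $\mathbb P_j$ and $\mathbb Q$ have average at least $0.6$.

*Information.* By (1), the posterior density of $(\alpha_j,\beta_j)$ under $\mathbb Q$ is a product $f(\alpha_j)g(\beta_j)$. Let $f'=f\,\mathbf 1\{f\le2^{\delta m}\}$, and define $g'$ likewise. Then $\|f'\|_2^2\le2^{\delta m}$, and Markov's inequality gives $\mathbb Ef'\ge1-(\operatorname{Ent}f+1)/(\delta m)$. The same holds for $g'$.

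Consider a nontrivial character of $\mathbb G^m$, evaluated at $(x(e)+\nu_e)_e$. If it involves at most $\delta m$ edges, its mean is zero, by Lemma 2 applied to each binary coordinate of $\mathbb G$. Otherwise its mean is at most $3^{-\delta m}$ in absolute value, because each nontrivial character of $\nu_e$ has mean $-1/3$. Fourier expansion and the Cauchy–Schwarz inequality now bound the likelihood ratio of $Y$ from below:

$$\mathbb E_{\mathbb P_j}[f(\alpha_j)g(\beta_j)]\ge\mathbb Ef'\,\mathbb Eg'-3^{-\delta m}\|f'\|_2\|g'\|_2\ge1-\frac{\operatorname{Ent}f+\operatorname{Ent}g+2}{\delta m}-\Big(\frac23\Big)^{\delta m}.$$

Here $f$ and $g$ are held fixed in the expectation. Averaging over $Y$ gives

$$D_j\le\frac{\mathrm I(\alpha_j,\beta_j;Y)+2}{\delta m}+\Big(\frac23\Big)^{\delta m}.$$

For large $S$, the average of $\mathrm I(\alpha_j,\beta_j;Y)$ is therefore at least $\delta m/2$. The pairs are independent across $j$, so the leakage is at least $J\delta m/2\ge cS^2A$. ∎

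## Appendix D: Proof of Theorem 3

*Bias.* Truncating the series of Lemma 1 at $\bar H$ changes it by at most $\gamma'^{\bar H}\le\varepsilon/16$. A sampled record is unbiased for the truncated series, because (3) is multilinear in its independent components. Rounding changes each distribution by at most $\varepsilon/(48\bar H)$ in TV distance, and each reward by at most the same amount. It therefore changes (3) by at most $\varepsilon/16$. In both cases of Algorithm 1,

$$|\mathbb E\hat\eta(\pi)-\eta(\pi)|\le\varepsilon/8\quad\text{for all }\pi.\tag{13}$$

In the first case, $\hat\eta$ is deterministic, and (13) proves accuracy.

*Uniform convergence.* In the second case, consider any $Z$ fixed functions from records to $[0,1]$. By Hoeffding's inequality, their empirical means are all within $\varepsilon/16$ of their expectations, except with probability $2Ze^{-n_0\varepsilon^2/128}\le1/3$. We choose the functions according to which term defines $Z$.

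Suppose that $Z=(SA)^{S\bar H}$. The formula (3) has $\bar H$ positions occupied by $\mathbf K_\pi$. Replace the matrix at each position by a deterministic map from states to state-action pairs. This gives $Z$ functions of the record. Drawing the maps independently, row by row, from $\mathbf K_\pi$ expresses $v(\pi)$ as a convex combination of these functions. The weights do not depend on the record. Hence $|\hat\eta-\mathbb E\hat\eta|\le\varepsilon/16$ for all policies.

Suppose instead that $Z=(Q+1)^{SA}$. Take the values of the policies whose entries are multiples of $1/Q$. Every policy is within TV distance $A/Q$ of one of these at every state. The trajectory defining $\mathbf K_\pi$ has at most $H$ actions in expectation. By coupling, corresponding rows of the two matrices are within TV distance $HA/Q$. The values of any record then differ by at most $\bar HHA/Q\le\varepsilon/16$. Hence $|\hat\eta-\mathbb E\hat\eta|\le3\varepsilon/16$ for all policies.

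Together with (13), this gives $\sup_\pi|\hat\eta(\pi)-\eta(\pi)|<\varepsilon/2$ with probability at least $2/3$. A maximizer of $\hat\eta$ is then $\varepsilon$-optimal.

*Cost.* Let $\Lambda_+=\log(SAH/\varepsilon)$. The first case costs $O(NS^2A\Lambda_+)$ bits. In the second case, $n_0=O(S(\Gamma\wedge A)\Lambda_+^2/\varepsilon^2)$, and the shorter record has $O(SA(\Gamma\wedge S)\Lambda_+^2)$ bits. In both cases the total is $O(\Psi\Lambda_+^4)$. ∎
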